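# Polynomial Time Learning of Non-Congruential Multiple Context-Free Languages with a Minimally Adequate Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshinaka and Clark proved that congruential multiple context-free grammars of fixed dimension and rank are learnable in polynomial time from membership and equivalence queries. We extend their theorem to grammars in which a nonterminal may meet infinitely many congruence classes. We define the *breadth* and the *height* of a grammar, which are 1 and 0 in the congruential case, and for every fixed breadth we give a learner that is polynomial in the size, the height and the counterexample length. Both parameters are bounded for every multiple context-free language that is the zero set of a weighted automaton. This learner conjectures grammars with guarded rules, which have a polynomial time membership test. A second learner conjectures only ordinary grammars of the given dimension and rank, and also learns strictly more than the congruential languages.

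## 1 Introduction

This paper concerns the exact learning of multiple context-free grammars (MCFGs) [14] from membership and equivalence queries, Angluin's Minimally Adequate Teacher (MAT) model [1]. Under cryptographic assumptions, even nondeterministic finite automata cannot be learned in polynomial time in this model, whatever polynomially evaluable conjectures are allowed [3]. The question is therefore which restrictions on a grammar suffice.

Extending work of Clark [4], Yoshinaka and Clark [19] showed that it suffices for the grammar to be *congruential*: all tuples derived from one nonterminal occur in the same contexts. To our knowledge this is still the strongest polynomial MAT result for MCFGs. Among context-free languages there are also results for simple deterministic languages [8], c-deterministic languages [16] and, with shortest counterexamples, deterministic one-counter languages [11].

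Larger classes can be identified in the limit from positive data and membership queries [5, 6, 9, 17, 18]. Several of these learners represent a nonterminal by a *kernel*, a small set of strings or tuples whose common contexts are those of the whole nonterminal. These results do not bound the total work against an adversarial teacher. The difficulty, pointed out in the conclusion of [19], is that the teacher need never show a kernel.

Consider the two languages given in [19] as having no congruential MCFG:

$$L_1=\{a^mb^n\mid 1\le m\le n\},\qquad L_2=\{a^nb^n\mid n\ge1\}\cup\{a^nb^{2n}\mid n\ge 1\}.$$

In $L_2$ the strings $a^nb^n$ are pairwise incongruent, because the context $\square b^n$ accepts just one of them. However, a context that accepts two of them accepts them all. We measure such failures of congruence by two parameters. The *breadth* says how many yields of a nonterminal are needed to stand for a finite set of its yields. The *height* bounds how often a set of tuples can be cut down by contexts that split the nonterminal.

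Our learner does not wait for kernels. It uses the yields it has seen, and repairs a rule that overgenerates by attaching a *guard*, a context in which the derived tuple must be grammatical. The height bounds the number of guards that a useful rule receives. The conjecture checks its guards by calling itself on other strings, and a separator argument shows that polynomially many such strings are enough.

We prove two extensions of the main theorem of [19], for fixed dimension $p$ and rank $r$.

- **Theorem 1** learns grammars of fixed breadth in time polynomial in their size, their height and the counterexample length. It covers the congruential languages, $L_1$ and $L_2$. It also covers every multiple context-free zero set of a weighted automaton of fixed size, with no condition on the grammar. The conjectures are guarded grammars. They are polynomially evaluable, but they are not MCFGs.
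- **Theorem 2** keeps exactly the model of [19], with MCFGs of dimension $p$ and rank $r$ as conjectures. Its class contains the congruential grammars, the $\lambda$-free c-deterministic grammars of rank at most $r$, and grammars for $L_1$ and $L_2$.

Both extensions are strict for all $p,r\ge1$. Section 2 defines the parameters, Section 3 gives the algorithms, and Section 4 lists what remains open.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Fix a language $L\subseteq\Sigma^+$. An *$m$-word*, or *multiword of dimension $m$*, is a tuple of $m$ nonempty strings. An *$m$-context* is a string $x=x_0\square x_1\cdots\square x_m$ with all $x_i\in\Sigma^*$. For $\mathbf u=\langle u_1,\dots,u_m\rangle$ put $x\odot\mathbf u=x_0u_1x_1\cdots u_mx_m$, and call $\mathbf u$ a *sub-multiword* of this string. The length $\operatorname{len}$ of a multiword or context is its number of letters from $\Sigma$. Operations extend elementwise to sets, and dimensions are always assumed to match.

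A context $x$ *accepts* $\mathbf u$ if $x\odot\mathbf u\in L$, and otherwise *rejects* it. It accepts a set if it accepts every member. Let $\operatorname{acc}(x)$ be the set of multiwords it accepts. The *closure* $\operatorname{cl}(U)$ of a set of $m$-words consists of the $m$-words accepted by every context that accepts $U$. This is the closure operator of the syntactic concept lattice [5], applied to tuples.

### 2.2 Linear Regular Functions

As in [19], all functions on multiwords are linear regular, $\lambda$-free and non-permuting. Thus each component of $f(\mathbf u_1,\dots,\mathbf u_n)$ is a fixed nonempty concatenation of terminals and argument components. Each argument component is used exactly once, and the components of each argument keep their order. The *rank* of $f$ is $n$.

The next lemma is the hybrid argument of [19, Lemma 3], applied to sets. A $\square$ in an argument position stands for a tuple of holes.

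**Lemma 1.** *Let $U_1,\dots,U_n$ be nonempty. If $x$ accepts $f(U_1,\dots,U_n)$ and rejects $f(\mathbf u_1,\dots,\mathbf u_n)$, then for some $i$ and some $\mathbf v_j\in U_j$ $(j<i)$, the context*

$$x'=x\odot f(\mathbf v_1,\dots,\mathbf v_{i-1},\square,\mathbf u_{i+1},\dots,\mathbf u_n)$$

*accepts $U_i$ and rejects $\mathbf u_i$. Consequently $f(\operatorname{cl}(U_1),\dots,\operatorname{cl}(U_n))\subseteq\operatorname{cl}(f(U_1,\dots,U_n))$.*

*Proof.* Take the least $i$ such that $x$ accepts $f(U_1,\dots,U_i,\mathbf u_{i+1},\dots,\mathbf u_n)$. By assumption $1\le i\le n$. By minimality, $x$ rejects some $f(\mathbf v_1,\dots,\mathbf v_{i-1},\mathbf u_i,\dots,\mathbf u_n)$, which gives $x'$. The inclusion follows because no such $x'$ exists when $\mathbf u_i\in\operatorname{cl}(U_i)$ for all $i$. ∎

If $n$ and the sizes of the $U_i$ are bounded, a bounded number of membership queries finds $x'$.

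### 2.3 Multiple Context-Free Grammars

An MCFG $G$ has a finite set $V$ of nonterminals, each with a dimension, some initial symbols of dimension 1, and a finite set $P$ of rules $A\to f(B_1,\dots,B_n)$. The sets $L_A$ of *yields* are the least sets with $f(L_{B_1},\dots,L_{B_n})\subseteq L_A$ for every rule. The language of $G$ consists of the yields of its initial symbols. A nonterminal is *inner* if it occurs on the right side of a rule.

The class $\mathbb G(p,r)$ consists of the grammars with dimensions at most $p$ and ranks at most $r$. For fixed $p$ and $r$, parsing is polynomial in the grammar and the string [14]. We write $\|G\|$ for the total size of the rules and the alphabet.

### 2.4 Breadth and Height

Let $G$ generate $L$.

**Definition 1.** $G$ has *breadth at most $k$* if, for every inner $A$, every finite nonempty $Y\subseteq L_A$ has a nonempty subset $U$ with $|U|\le k$ and $\operatorname{cl}(U)=\operatorname{cl}(Y)$.

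**Definition 2.** Let $A$ be inner and $\mathbf v\in L_A$. A *semi-ladder of order $t$ on $(A,\mathbf v)$* is a sequence $(x_1,\mathbf u_1),\dots,(x_t,\mathbf u_t)$ of contexts and arbitrary multiwords such that

- each $x_i$ accepts $\mathbf v$ and rejects some yield of $A$;
- each $x_i$ rejects $\mathbf u_i$ and accepts $\mathbf u_j$ for all $j>i$.

The *height* $h_G(n)$ is the supremum of the orders of semi-ladders with $\operatorname{len}(\mathbf v)\le n$, or 0 if there are none.

We borrow semi-ladders, and their use for bounding rounds of refinement, from Fabiański, Pilipczuk, Siebertz and Toruńczyk [7]. Breadth is a Helly-type condition similar to theirs.

Our target class $\mathbb B(p,r,k)$ consists of the grammars in $\mathbb G(p,r)$ of breadth at most $k$ for which every $h_G(n)$ is finite. In a congruential grammar no context separates two yields of a nonterminal, so the breadth is 1 and the height is 0.

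**Lemma 2.** *Let $A$ be inner, and let $\mathbf u_1,\dots,\mathbf u_t\in L_A$ satisfy $\mathbf u_j\notin\operatorname{cl}(\{\mathbf u_1,\dots,\mathbf u_{j-1}\})$ for all $j\ge2$. Then $t\le h_G(\operatorname{len}(\mathbf u_1))+1$. In particular, if $h_G$ is bounded by $h$, the breadth is at most $h+1$.*

*Proof.* For $j\ge2$ choose $x_j$ accepting $\mathbf u_1,\dots,\mathbf u_{j-1}$ and rejecting $\mathbf u_j$. Then $(x_t,\mathbf u_t),\dots,(x_2,\mathbf u_2)$ is a semi-ladder on $(A,\mathbf u_1)$. For the last claim, start with one member of $Y$ and keep adding members outside the closure of those already chosen. ∎

*Example 1.* Take the grammar $S\to aSb\mid Sb\mid ab$ for $L_1$. The contexts accepting a yield $a^mb^n$ are the $a^i\square b^j$ with $i-j\le n-m$. These sets are nested, so the breadth is 1. Such a context rejects another yield only if $i-j\ge1$. It then accepts exactly the strings $a^sb^t$ with $t-s\ge i-j$. The contexts in a semi-ladder accept pairwise different sets, so its order is at most $n-m$. The height is therefore at most linear.

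A *zero set of size $d$* is a language $\{w\in\Sigma^+\mid\theta(\mu(w))=0\}$, where $\mu$ is a homomorphism from $\Sigma^*$ to the $d\times d$ matrices over a field and $\theta$ is a linear form. An example is the set of strings of weight zero in a $d$-state weighted automaton.

**Proposition 1.** *Every $G\in\mathbb G(p,r)$ that generates a zero set of size $d$ has height at most $d^{2p}$ and breadth at most $d^{2p}+1$.*

*Proof.* For an $m$-word $\mathbf u$, put $\varphi(\mathbf u)=\mu(u_1)\otimes\cdots\otimes\mu(u_m)$, a vector in a space of dimension $d^{2m}$. By multilinearity, each $m$-context $x$ has a linear form $\theta_x$ with $\theta_x(\varphi(\mathbf u))=\theta(\mu(x\odot\mathbf u))$. For a semi-ladder of order $t$, the matrix $(\theta_{x_i}(\varphi(\mathbf u_j)))$ is triangular with nonzero diagonal. Hence $t\le d^{2m}$. Lemma 2 gives the breadth. ∎

Over $\mathbb Q$, the maps $\theta\circ\mu$ are closed under linear combinations and pointwise products, by direct sums and tensor products. Zero sets are therefore closed under union (multiply) and intersection (add squares). They include the regular languages and the languages given by linear equations on letter counts. They also include the palindromes: subtract the numbers spelled by a string and by its reversal. So Proposition 1 applies to $L_2$, to the palindromes, to the inherently ambiguous language $\{a^ib^jc^m\mid i=j\text{ or }j=m\}$, and to their unions.

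No fixed breadth exhausts these languages.

**Proposition 2.** *For $k\ge1$, the language*

$$M_k=a^+\cup\{a^nc_1^{m_1}\cdots c_k^{m_k}\mid n,m_1,\dots,m_k\ge1,\ n\in\{m_1,\dots,m_k\}\}$$

*has a grammar in $\mathbb G(1,1)$ of bounded height and breadth. It has no MCFG of breadth at most $k$, whatever the dimension and rank. In particular it is not congruential.*

*Proof.* $M_k$ is a finite union of linear context-free languages and is a zero set, so Proposition 1 gives the first claim.

Any MCFG for $M_k$ generates $a^+$ with finitely many rules. Some inner nonterminal therefore has infinitely many yields written with $a$ alone. Let $Y$ consist of $k+1$ of them with distinct lengths. Given a nonempty $U\subseteq Y$ with $|U|\le k$, list the lengths of its members as $m_1,\dots,m_k$, with repetitions if necessary. The context $\square\cdots\square c_1^{m_1}\cdots c_k^{m_k}$ accepts $U$ but not $Y$. Thus $\operatorname{cl}(U)\ne\operatorname{cl}(Y)$. ∎

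## 3 Learning of Grammars of Bounded Breadth with a Minimally Adequate Teacher

### 3.1 Minimally Adequate Teacher

A membership query (MQ) asks whether a string is in the target $L$. An equivalence query (EQ) presents a conjecture. The teacher either confirms it or returns an arbitrary string on which it errs. This counterexample is *positive* if it is in $L$, and *negative* otherwise. As in [19], conjectures need not belong to the target class.

At any moment, $\ell$ denotes the length of the longest counterexample so far, or 1 if there has been none. We prove time bounds that hold at every moment, and we prove termination separately.

### 3.2 Hypotheses

Fix $p,r,k\ge1$, and let $G\in\mathbb B(p,r,k)$ generate $L$. The learner knows only $p,r,k$ and $\Sigma$. Define the constants

$$\rho=r+p(r+1),\qquad \beta=2p+1,\qquad q=(\rho+1)\beta+1.$$

For the analysis we normalize $G$. Each rule contains at most $p(r+1)$ maximal nonempty strings of terminals. Replace each by a new nonterminal that derives only that string, using binary concatenation rules and rules of the form $A\to\langle a\rangle$. The old nonterminals keep their yields and the new ones have one yield each, so breadth and height do not increase. Call the result $G'$. It has $N=O(\|G\|)$ nonterminals.

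Let $\Phi$ consist of the constants $\langle a\rangle$ for $a\in\Sigma$ and all terminal-free functions of rank at most $\rho$ and dimensions at most $p$. Then $|\Phi|=|\Sigma|+O(1)$, and $G'$ uses only functions from $\Phi$.

The learner keeps a finite set $D\subseteq L$. Let $K$ be the set of sub-multiwords of dimension at most $p$ of strings in $D$. A *label* is a nonempty set of at most $k$ members of $K$ of one dimension, as in the kernel-based learners [18]. The *rules* are all expressions

$$U\to f(U_1,\dots,U_n)$$

with $f\in\Phi$ and labels of matching dimensions. Each rule has a list of contexts, its *guards*, which is empty when the rule first appears. Guards are never removed, and every guard of a rule will accept its left side $U$. A rule is *active* if it has at most $|D|$ guards. An inactive rule may thus become active again when $D$ grows.

Guards are checked against a set $S$ of strings already recognized, up to a length bound $m$. We define $U\Rightarrow_{S,m}\mathbf u$ inductively. It holds if there is an active rule $U\to f(U_1,\dots,U_n)$ such that

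1. $\mathbf u=f(\mathbf u_1,\dots,\mathbf u_n)$, where $U_i\Rightarrow_{S,m}\mathbf u_i$ for all $i$;
2. no member of $U$ is longer than $\mathbf u$;
3. $x\odot\mathbf u\in S$ for every guard $x$ of the rule with $|x\odot\mathbf u|\le m$.

The length conditions will ensure that the learner never adds to $D$, or to a guard list, anything longer than a counterexample.

### 3.3 Observation Table

Let $\Delta$ consist of the letters of $\Sigma$ and all nonempty hole-free factors of guards and of strings in $D$. The *table* $T$ is the set of strings in $L$ that are concatenations of at most $q$ members of $\Delta$. The learner fills it by MQs. The active rules, their guards, $\Delta$ and $T$ form the *guarded grammar* $H$.

A *patchwork* for a string $w$ is a sequence of at most $q$ nonempty *pieces* of total length at most $|w|$. Each piece is either tagged *stored* and belongs to $\Delta$, or is tagged *live* and is a factor of $w$. Let $F(w)$ be the set of strings spelled by patchworks for $w$.

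Define $\operatorname{Der}(w)$ as the least set $S\subseteq F(w)$ that contains $T\cap F(w)$ and is closed under the following inference:

$$\text{if }\ y\odot\mathbf u\in F(w),\quad U\Rightarrow_{S,|w|}\mathbf u\quad\text{and}\quad y\odot U\subseteq S,\quad\text{then }\ y\odot\mathbf u\in S.\tag{1}$$

The premises are monotone in $S$, so this least set exists. We say that $H$ *generates* $w$ if $w\in\operatorname{Der}(w)$. A guard acts like a conjunct in a conjunctive grammar [12], except that it tests a modified string.

**Lemma 3.** *$H$ can be built with MQs in time polynomial in $|\Sigma|$ and the total size of $D$ and the guards. Given $H$ and $w$, one can list $\operatorname{Der}(w)$ in polynomial time without queries, so that each string is in $T$ or comes with an inference (1) from earlier strings.*

*Proof.* A string $s$ has $O(|s|^{2p})$ decompositions $y\odot\mathbf u$ of dimension at most $p$. There are at most $(|K|+1)^k$ labels and $|\Phi|(|K|+1)^{k(\rho+1)}$ rules. The table needs at most $(|\Delta|+1)^q$ MQs.

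There are at most $(|\Delta|+|w|^2+1)^q$ patchworks for $w$. For given $S$ and $s\in F(w)$, chart parsing computes $\Rightarrow_{S,|w|}$ on the sub-multiwords of $s$, with conditions 2 and 3 checked directly. Starting from $T\cap F(w)$, at most $|F(w)|$ rounds of (1) reach the fixed point. ∎

Call a rule $U\to f(U_1,\dots,U_n)$ *faithful* if $G'$ has a rule $A\to f(B_1,\dots,B_n)$ with $A$ inner, $U\subseteq L_A$ and $U_i\subseteq L_{B_i}$ for all $i$. The learner does not know which rules are faithful.

### 3.4 Undergeneralization

Let $w$ be a positive counterexample. The procedure $\operatorname{FindExample}(H,w)$ uses MQs to find all patchworks for $w$ that spell a string of $L-\operatorname{Der}(w)$. One exists, namely the single live piece $w$. The procedure chooses one with the fewest live letters and, subject to that, the fewest pieces. It returns the string $s$ so spelled, which the learner adds to $D$.

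This takes polynomial time, and $|s|\le|w|$. Also $s\notin D$, because $D\subseteq T$.

To measure progress, fix a derivation tree $\tau(s)$ in $G'$ for every $s\in L$. For each inner $A$ we keep, in the analysis only, an initially empty list of yields of $A$. Let $Y_A(m)$ be the set of its entries of length at most $m$. A non-root node with nonterminal $A$ and yield $\mathbf u$ is *old* if

$$Y_A(\operatorname{len}(\mathbf u))\ne\varnothing\quad\text{and}\quad\mathbf u\in\operatorname{cl}\big(Y_A(\operatorname{len}(\mathbf u))\big),$$

and is *new* otherwise. When $s$ is added to $D$ and $\tau(s)$ has a new node, we append the yield of one such node to the list of its nonterminal. All listed yields belong to $K$.

**Lemma 4.** *Suppose that every faithful rule whose labels consist of listed yields is active. If $s=\operatorname{FindExample}(H,w)$, then $\tau(s)$ has a new node.*

*Proof.* Put $S=\operatorname{Der}(w)$. The chosen patchwork has a live letter, since otherwise $s\in T\cap F(w)\subseteq S$. It has exactly $q$ pieces. If it had fewer, we could make the first letter of a live piece into a stored piece, and spell $s$ with fewer live letters. Minimality therefore gives:

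> $(*)$ A string of $L$ belongs to $S$ if it has a patchwork with at most $q-1$ pieces and no more live letters than the chosen one.

Mark the first letter of each of the $q$ pieces of $s$. The leaves of $\tau(s)$ correspond to the letter positions of $s$. Take a lowest node $\nu$ with more than $\beta$ marked leaves below it. It is not a leaf, and it has at most $\rho$ children with at most $\beta$ marks each. So it covers at most $\rho\beta<q$ marks and is not the root. Write $\mathbf u_\xi$ for the yield of a node $\xi$, and let $s=y\odot\mathbf u_\nu$ be the decomposition at $\nu$.

A factor of $s$ containing $j$ marks meets at most $j+1$ pieces. Cutting a piece gives pieces with the same tag. This yields two bounds.

- Let $\xi$ be $\nu$ or a descendant of $\nu$, and let $x$ be a guard of the same dimension. The components of $\mathbf u_\xi$ need at most $\rho\beta+p$ pieces, and $x$ needs at most $p+1$ stored pieces. So $x\odot\mathbf u_\xi$ needs at most $\rho\beta+\beta=q-1$ pieces.
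- The context $y$ has at most $q-\beta-1$ marks in at most $p+1$ factors. So for $\mathbf v\in K$, the string $y\odot\mathbf v$ needs at most $(q-\beta-1)+(p+1)+p=q-1$ pieces.

Neither construction adds live letters. By $(*)$, each of these strings is in $S$ whenever it is in $L$ and has length at most $|w|$.

Suppose that $\tau(s)$ has no new node. For each $\xi$ at or below $\nu$, with nonterminal $A$, the breadth bound gives a label $U_\xi\subseteq Y_A(\operatorname{len}(\mathbf u_\xi))$ with $\mathbf u_\xi\in\operatorname{cl}(U_\xi)$. We show by induction from the leaves that

$$U_\xi\Rightarrow_{S,|w|}\mathbf u_\xi.$$

The function at $\xi$, with the labels of $\xi$ and its children, forms a faithful rule, which is active by assumption. Condition 1 is the induction hypothesis, and condition 2 holds by the choice of $U_\xi$. Every guard $x$ of the rule accepts $U_\xi$, and therefore accepts $\mathbf u_\xi$. So $x\odot\mathbf u_\xi\in L$, and the first bound gives condition 3.

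Finally, each $\mathbf v\in U_\nu$ is a yield of the nonterminal at $\nu$ and is no longer than $\mathbf u_\nu$. Thus $y\odot\mathbf v\in L$ and $|y\odot\mathbf v|\le|w|$. The second bound gives $y\odot U_\nu\subseteq S$. Now (1) puts $s$ in $S$, a contradiction. ∎

**Lemma 5.** *At every moment, each list has at most $\ell(h_G(\ell)+1)$ entries. Over the whole run, each list receives finitely many entries.*

*Proof.* Take a subsequence $\mathbf u_1,\dots,\mathbf u_t$ of a list with nondecreasing lengths. Each $\mathbf u_j$ came from a new node, so for $j\ge2$ it lies outside the closure of its predecessors in the subsequence. By Lemma 2, $t\le h_G(\operatorname{len}(\mathbf u_1))+1$.

Applying this to the entries of each length $1,\dots,\ell$ gives the first claim. The second follows because every infinite sequence of natural numbers has an infinite nondecreasing subsequence. ∎

### 3.5 Overgeneralization

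Let $w$ be a negative counterexample. The procedure $\operatorname{FindGuard}(H,w)$ is a form of Shapiro's contradiction backtracing [15], close to FindContext in [19].

Using MQs, find the first string $s\notin L$ in the listing of $\operatorname{Der}(w)$. Let $S\subseteq L$ be the set of earlier strings. Since $s\notin T$, we have $s=y\odot\mathbf u$ with $U\Rightarrow_{S,|w|}\mathbf u$ and $y\odot U\subseteq S$.

Descend through the derivation of $\mathbf u$, starting with $x=y$. At a node with rule $\pi:U\to f(U_1,\dots,U_n)$ and yield $\mathbf u=f(\mathbf u_1,\dots,\mathbf u_n)$, we maintain that

$$x\text{ accepts }U,\qquad x\text{ rejects }\mathbf u,\qquad |x\odot\mathbf u|\le|w|.\tag{2}$$

CASE 1. The context $x$ accepts $f(U_1,\dots,U_n)$. Move to the child $i$ with the context $x'$ given by Lemma 1. By condition 2 at the children, each $\mathbf v_j$ in $x'$ is no longer than $\mathbf u_j$. So (2) is preserved.

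CASE 2. The context $x$ rejects a member of $f(U_1,\dots,U_n)$. Return $(\pi,x)$, and call $\mathbf u$ the *witness* of $x$.

Case 2 applies at a leaf at the latest, so the procedure takes polynomial time. The learner appends $x$ to the guards of $\pi$. By (2), $x$ accepts the left side of $\pi$, as promised in Section 3.2, and $\operatorname{len}(x)<\ell$.

**Lemma 6.** *At every moment, a faithful rule has at most $\ell\,h_G(\ell)$ guards. Over the whole run, it receives finitely many.*

*Proof.* Let $U\to f(U_1,\dots,U_n)$ be faithful to a rule of $G'$ with left side $A$, and fix $\mathbf v\in U$. Each guard accepts $\mathbf v$ and rejects a member of $f(U_1,\dots,U_n)\subseteq L_A$.

Take a subsequence $x_1,\dots,x_t$ of the guards with nondecreasing lengths, and let $\mathbf u_j$ be the witness of $x_j$. Then $x_j$ rejects $\mathbf u_j$. Let $i<j$, and consider the call that produced $x_j$. The guard $x_i$ was already present, and

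$$|x_i\odot\mathbf u_j|\le|x_j\odot\mathbf u_j|\le|w|.$$

Condition 3 gives $x_i\odot\mathbf u_j\in S\subseteq L$. So the pairs $(x_j,\mathbf u_j)$ form a semi-ladder on $(A,\mathbf v)$, and $t\le h_G(\operatorname{len}(\mathbf v))$. Both claims now follow as in Lemma 5. ∎

A witness may have been derived by unfaithful rules. This is why Definition 2 allows arbitrary multiwords $\mathbf u_j$.

### 3.6 Algorithm

**Algorithm 1** Learn $\mathbb B(p,r,k)$

```
D := ∅; build H;
while the EQ on H returns a counterexample w do
  if w is positive then
    add FindExample(H, w) to D;
  else
    (π, x) := FindGuard(H, w); append x to the guards of π;
  end if
  rebuild H, keeping the guard lists of all rules;
end while
output H;
```

**Lemma 7.** *At every moment, with $h=h_G(\ell)$, the number of positive counterexamples processed is at most $\ell h+N\ell(h+1)$. The number of negative ones is at most $|D|+1$ times the number of rules.*

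*Proof.* Each positive counterexample adds one string to $D$, so at most $\ell h$ of them arrived while $|D|<\ell h$. When any other arrived, all faithful rules were active by Lemma 6, and a list grew by Lemma 4. By Lemma 5 this happened at most $N\ell(h+1)$ times.

Each negative counterexample gives a guard to an active rule, so no rule has more than $|D|+1$ guards. ∎

**Theorem 1.** *Fix $p,r,k\ge1$. For every $G\in\mathbb B(p,r,k)$, Algorithm 1 halts with a guarded grammar for the language of $G$. At every moment, the time used is polynomial in $\|G\|$, $\ell$ and $h_G(\ell)$. Membership for its conjectures is decidable in polynomial time without queries.*

*Proof.* All guards and all strings in $D$ have length at most $\ell$. Lemma 7 bounds $|D|$ polynomially, and hence also the number of rules, the number of guards and the number of rounds. By Lemma 3 and Sections 3.4 and 3.5, each round takes polynomial time.

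Suppose the run is infinite. While $D$ is unchanged, only finitely many negative counterexamples can occur. So there are infinitely many positive ones, and $|D|$ tends to infinity. By Lemma 5 the lists eventually stop changing. Only finitely many faithful rules have labels made of listed yields, and by Lemma 6 each receives finitely many guards. From some point on, they are therefore all active. By Lemma 4 the next positive counterexample extends a list, a contradiction.

So the algorithm halts, and its last EQ certifies the output. ∎

With $k=1$ and height 0, this covers the whole class learned in [19]. For $k=1$ the closures of labels are the sets of tuples whose distribution includes that of a given tuple. These are the primitives for which the conclusion of [19] describes a MAT result as difficult. Proposition 1 gives a further case with no condition on the grammar.

**Corollary 1.** *Fix $p,r,d$. The zero sets of size $d$ that are generated by a grammar $G\in\mathbb G(p,r)$ are learnable with guarded conjectures in time polynomial in $\|G\|$ and $\ell$.*

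### 3.7 Learning with Ordinary Conjectures

Guards can be avoided when the teacher cannot use a nonterminal often without revealing its closure. In this section we work with $G$ itself, without normalization.

**Definition 3.** An MCFG is *$k$-exposed* if every inner nonterminal $A$ satisfies at least one of the following.

- (E1) Every set of $k$ distinct yields of $A$ has closure $\operatorname{cl}(L_A)$.
- (E2) $\operatorname{acc}(y)=\operatorname{cl}(L_A)$ for every context $y$ surrounding an $A$-node in a derivation tree of a string of $L$.
- (E3) $\operatorname{acc}(\square)=\operatorname{cl}(L_A)$.

Congruential grammars satisfy (E1) for every $k\ge1$. The $\lambda$-free c-deterministic grammars [16], in which $\operatorname{acc}(y)=L_A$ for all such $y$, satisfy (E2). The grammar of Example 1 satisfies (E3).

*Example 2.* Generate $L_2$ with two initial nonterminals, one for each of its two parts. A context $a^i\square b^j$ accepts $a^nb^n$ exactly when $i=j$ or $n=j-2i$. It accepts $a^nb^{2n}$ exactly when $j=2i$ or $n=i-j$. Other contexts accept neither. So a context accepting two yields of a nonterminal accepts all of them, and the grammar is 2-exposed.

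The same holds for $M_1$, with nonterminals for $a^+$ and $\{a^nc_1^n\mid n\ge1\}$. A context accepting two powers of $a$ contains no $c_1$, and a context accepting $a^nc_1^n$ has the form $a^i\square c_1^i$. Both grammars can be taken in $\mathbb G(1,1)$.

The next learner follows Angluin's method of proposing all candidate rules and deleting the refuted ones [2].

**Theorem 2.** *Fix $p,r,k\ge1$. The languages of $k$-exposed grammars $G\in\mathbb G(p,r)$ are MAT learnable in time polynomial in $\|G\|$ and $\ell$, with every conjecture in $\mathbb G(p,r)$. For $k\ge2$, this class strictly contains the languages of congruential grammars in $\mathbb G(p,r)$.*

*Proof.* Strictness follows from Example 2 and Proposition 2.

Let $D$ be the set of positive counterexamples received. The conjecture has two kinds of nonterminals, each with a *meaning*:

- the labels $U$ of Section 3.2, meaning $\operatorname{cl}(U)$;
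- the context $\square$, and all contexts $z$ with at most $p$ holes such that $z\odot\mathbf u\in D$ for some $\mathbf u$, meaning $\operatorname{acc}(z)$.

The initial symbol is $\square$. The candidate rules are all $C\to f(C_1,\dots,C_n)$ with $n\le r$ in which every maximal terminal string of $f$ is a factor of a string in $D$. A function has at most $p(r+1)$ such strings, so the number of candidates is polynomial in the size of $D$. The conjecture contains every candidate that has not been deleted. A rule is *valid* if $f$ maps the meanings of $C_1,\dots,C_n$ into the meaning of $C$.

*Negative counterexamples.* Parse the counterexample and descend through its tree. We keep a context $x$ that accepts the meaning of the current nonterminal and rejects the current yield, starting with $x=\square$. Let the current rule be $C\to f(C_1,\dots,C_n)$, with child yields $\mathbf u_i$.

If some $C_i$ is a context that rejects $\mathbf u_i$, move to that child with $x=C_i$. Otherwise put $W_i=\{\mathbf u_i\}$ when $C_i$ is a context, and $W_i=C_i$ when it is a label. Each $W_i$ lies in the meaning of $C_i$. If $x$ rejects a member of $f(W_1,\dots,W_n)$, the rule is invalid, so delete it and stop. If not, Lemma 1 gives $i$ and $x'$ such that $x'$ accepts $W_i$ and rejects $\mathbf u_i$. Then $C_i$ must be a label and $x'$ accepts its meaning, so we move to that child.

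The descent stops at a leaf at the latest. The tree has polynomial depth, and each step lengthens $x$ by at most $r\ell$. So each negative counterexample deletes an invalid rule in polynomial time, and valid rules are never deleted.

*Positive counterexamples.* Fix a derivation tree in $G$ for each string of $L$. Say that a rule, or a yield of a nonterminal, has been *seen* if it occurs in the tree of a string in $D$. Call an inner nonterminal $A$ *named* if some nonterminal of the conjecture, its name, means $\operatorname{cl}(L_A)$. If $A$ has a seen yield and is unnamed, then (E2) and (E3) fail for it. Hence it satisfies (E1) and has fewer than $k$ seen yields.

Suppose that the tree of $w\in L$ uses only seen rules, and that every non-root node with an unnamed nonterminal has a seen yield of that nonterminal. We claim that the conjecture generates $w$. Replace each highest such node, together with its subtree, by the rule $\{\mathbf u\}\to\mathbf u$, where $\mathbf u$ is its yield. These rules are valid candidates. Label the root by $\square$ and all other remaining nodes by their names.

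Each remaining rule comes from a seen rule $A\to f(B_1,\dots,B_n)$, so it is a candidate. The meaning of its $i$th child lies in $\operatorname{cl}(L_{B_i})$. By Lemma 1, $f$ maps these meanings into $\operatorname{cl}(L_A)$. This is the meaning of the name of $A$, and at the root it lies in $\operatorname{acc}(\square)$. So all the rules are valid, which proves the claim.

Every positive counterexample therefore shows an unseen rule, or an unseen yield of a nonterminal with fewer than $k$ seen yields. Hence $|D|\le|P|+k|V|$. The total number of candidates, and so of negative counterexamples, is finite and polynomial in $\|G\|$ and $\ell$. The learner thus halts with a correct grammar within the stated time. ∎

## 4 Conclusion

Polynomial MAT learning of MCFGs does not require nonterminals to lie within congruence classes. Theorem 2 shows this in the unchanged model of [19]. Theorem 1 shows that the learner need not be shown kernels, provided the breadth is fixed, the height is polynomial, and conjectures may test their own guards. The way Lemma 4 keeps the number of pieces bounded adapts the tree-separator technique of Lewis, Stearns and Hartmanis [10] and Ruzzo [13].

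The polynomials in Theorem 1 have higher degree than those of [19], so the gain is in the class learned. We do not claim that either of our two classes contains the other. We leave open whether the class of Theorem 1 can be learned with ordinary MCFG conjectures, and whether the breadth can be removed from the exponent.

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75**(2) (1987) 87–106
2. Angluin, D.: Learning k-bounded context-free grammars. Technical Report YALEU/DCS/RR-557, Yale University (1987)
3. Angluin, D., Kharitonov, M.: When won't membership queries help? Journal of Computer and System Sciences **50**(2) (1995) 336–355
4. Clark, A.: Distributional learning of some context-free languages with a minimally adequate teacher. In: ICGI. LNCS 6339, Springer (2010)
5. Clark, A.: Learning context free grammars with the syntactic concept lattice. In: ICGI. LNCS 6339, Springer (2010)
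6. Clark, A., Eyraud, R., Habrard, A.: Using contextual representations to efficiently learn context-free languages. Journal of Machine Learning Research **11** (2010) 2707–2744
7. Fabiański, G., Pilipczuk, M., Siebertz, S., Toruńczyk, S.: Progressive algorithms for domination and independence. arXiv:1811.06799 (2018)
8. Ishizaka, H.: Polynomial time learnability of simple deterministic languages. Machine Learning **5** (1990) 151–164
9. Kanazawa, M., Yoshinaka, R.: Extending distributional learning from positive data and membership queries. In: ICGI. PMLR 217 (2023) 8–22
10. Lewis, P.M., Stearns, R.E., Hartmanis, J.: Memory bounds for recognition of context-free and context-sensitive languages. In: Switching Circuit Theory and Logical Design (1965) 191–202
11. Mathew, P., Penelle, V., Sreejith, A.V.: Learning deterministic one-counter automata in polynomial time. arXiv:2503.04525 (2025)
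12. Okhotin, A.: Conjunctive grammars. Journal of Automata, Languages and Combinatorics **6**(4) (2001) 519–535
13. Ruzzo, W.L.: Tree-size bounded alternation. Journal of Computer and System Sciences **21**(2) (1980) 218–235
14. Seki, H., Matsumura, T., Fujii, M., Kasami, T.: On multiple context-free grammars. Theoretical Computer Science **88**(2) (1991) 191–229
15. Shapiro, E.Y.: Algorithmic Program Debugging. MIT Press (1983)
16. Shirakawa, H., Yokomori, T.: Polynomial-time MAT learning of c-deterministic context-free grammars. Transactions of the Information Processing Society of Japan **34** (1993)
17. Yoshinaka, R.: Polynomial-time identification of multiple context-free languages from positive data and membership queries. In: ICGI. LNCS 6339, Springer (2010) 230–244
18. Yoshinaka, R.: Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In: Developments in Language Theory. LNCS 6795, Springer (2011)
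19. Yoshinaka, R., Clark, A.: Polynomial time learning of some multiple context-free languages with a minimally adequate teacher. In: Formal Grammar 2010/2011. LNCS 7395, Springer (2012)
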